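\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{{\rm op}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Coordinate-wise Sketching Beyond Least Squares:\\ A Dichotomy for Separable Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For least squares with a design $A\in\R^{n\times d}$, an oblivious sketch with $O(\epsilon^{-2}d\log d)$ rows recovers the solution $x^\star$ along any fixed unit direction, and in every coordinate, to within $\frac{\epsilon}{\sqrt d}\|Ax^\star-b\|_2\|A^\dagger\|_{\op}$. Price, Song and Woodruff introduced this guarantee, and Song and Zhang recently proved it for a fast transform. We determine for which convex penalties $\sum_j\rho(x_j)$ the guarantee survives.

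If $\rho$ is quadratic, then $O(\epsilon^{-2}d\log d)$ rows still suffice. For every other nontrivial closed convex $\rho$, large $d$ and $n\geq C\epsilon^{-2}d^2$, the fixed-direction guarantee requires $\Omega(\epsilon^{-2}d^2/\log d)$ rows, whatever the decoder. This is within a factor $\log d$ of what Cauchy--Schwarz gives. The bound holds for a single coordinate when $\rho$ grows at most quadratically on one side, as it does for the Lasso and nonnegative least squares. When inputs may be ill conditioned, arbitrary linear measurements of $(A,b)$ do not help: $\Omega(\epsilon^{-2}d^3/\log d)$ of them are needed. The same lower bounds hold for $\ell_p$ regression for every fixed $p\in(1,\infty)\setminus\{2\}$ and polynomially large $n$.

We also show what remains possible. For every convex penalty, $O(\epsilon^{-2}d\log d)$ rows give a coordinate-wise \emph{backward} error guarantee. For Lasso instances with at most $k$ coordinates within the target accuracy of the selection boundary, $O(\epsilon^{-2}d(k+\log d))$ rows give the original guarantee, and $\Omega(\epsilon^{-2}dk/\log k)$ rows are necessary for large $k$ and $n$.
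\end{abstract}

\section{Introduction}

Sketching replaces a tall regression problem by a short one. Given $A\in\R^{n\times d}$ and $b\in\R^n$, one draws $S\in\R^{m\times n}$ independently of the data and keeps only $SA$ and $Sb$. This summary is linear in the data, so it can be maintained under entry updates and added across machines. For least squares, $O(\epsilon^{-2}d)$ rows determine the solution $x^\star$ up to Euclidean error $\epsilon\|Ax^\star-b\|_2\|A^\dagger\|_{\op}$, by the subspace embedding argument of Sarl\'os~\cite{sar06}.

Price, Song and Woodruff~\cite{psw17} observed that the error of a Gaussian sketch is spread evenly, so that a fixed direction sees only a $1/\sqrt d$ fraction of it. Reaching this accuracy through the Euclidean bound and Cauchy--Schwarz would take $\epsilon^{-2}d^2$ rows, whereas $O(\epsilon^{-2}d\log d)$ rows suffice. Subsequent work has sought the same saving from fast transforms. Song and Zhang~\cite{sz26} found gaps in the analyses of the subsampled Hadamard transform in~\cite{psw17,syyz23}, and obtained the saving with a new Gaussian-pooled transform. The guarantee has also been used to answer adaptive regression queries~\cite{ffl25}.

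These results concern unpenalized least squares. Yet individual coordinates are of particular interest in the Lasso~\cite{tib96} and in nonnegative least squares, where they tell us which variables are selected. Guarantees on the cost and on the Euclidean error extend to such problems~\cite{pw15,mmm23}. It is natural to expect the coordinate-wise guarantee to extend as well, perhaps with a better sketch or a bias correction.

In this work, we show that it does not. Among separable convex penalties, the fixed-direction guarantee is attainable with nearly linearly many rows exactly when the penalty is quadratic. For any other penalty, however smooth, no sketch and no decoder improve on the Cauchy--Schwarz row count by more than a factor $O(\log d)$.

The reason is as follows. A sketch reveals each coordinate of the unpenalized solution with some noise. If the penalized solution depends linearly on these coordinates, the noise averages out along a fixed direction. A nonlinear dependence has a Fourier component away from frequency zero, and Gaussian noise erases that component. The resulting errors can be given the same sign in all coordinates, so they accumulate.

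This explanation also suggests where to look for positive results. We give a decoder whose output exactly solves a problem with perturbed labels, where the perturbation is evenly spread. The only loss then comes from the nonlinearity of the solution map. For the Lasso, this identifies the parameter that governs the row count.

\subsection{Main Results}

A \emph{penalty} is a closed proper convex function $R:\R^d\to\R\cup\{+\infty\}$. For $A$ of full column rank, define
\[
 x_R(A,b):=\arg\min_x\ \tfrac12\|Ax-b\|_2^2+R(x),\qquad x^\star:=x_R(A,b),\qquad r:=b-Ax^\star .
\]
Throughout, $0<\epsilon\leq1$, $0<\delta<1/2$ and $\eta:=\epsilon/\sqrt d$. For a fixed direction $a\in\R^d$, we want an estimate $\widehat x$ with
\begin{equation}\label{eq:target}
 |a^\top(\widehat x-x^\star)|\leq\frac{\epsilon}{\sqrt d}\,\|a\|_2\,\|r\|_2\,\|A^\dagger\|_{\op}.
\end{equation}
The \emph{$\ell_\infty$ guarantee} is Eq.~\eqref{eq:target} for $a=e_1,\ldots,e_d$ simultaneously.

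A \emph{row sketch} is a map $[A,b]\mapsto S[A,b]$ with $S$ random and independent of the input. A \emph{general linear sketch} with $M$ measurements is a random linear map $\R^{n\times(d+1)}\to\R^M$, also independent of the input. A \emph{decoder} is any randomized function of the map and its value. In our lower bounds, both may depend on $R$ and $a$, and they need only succeed with probability $2/3$ on each fixed input.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\rho:\R\to\R\cup\{+\infty\}$ be closed, convex and finite at more than one point, and let $R(x)=\sum_j\rho(x_j)$.
\begin{enumerate}
\item[(a)] If $\rho$ is a polynomial of degree at most two, then a row sketch with $O(\epsilon^{-2}d\log(d/\delta))$ rows gives Eq.~\eqref{eq:target} for any fixed $a$, and the $\ell_\infty$ guarantee, with probability at least $1-\delta$.
\end{enumerate}
Otherwise, there are $c,d_0>0$ depending only on $\rho$, and a universal $C$, such that the following hold for $d\geq d_0$ and $n\geq C\epsilon^{-2}d^2$.
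\begin{enumerate}
\item[(b)] For an explicit $a$, every row sketch achieving Eq.~\eqref{eq:target} has at least $c\,\epsilon^{-2}d^2/\log d$ rows. This holds even if $A$ is promised to have condition number at most $6$.
\item[(c)] For an explicit $a$, every general linear sketch achieving Eq.~\eqref{eq:target} on all inputs has at least $c\,\epsilon^{-2}d^3/\log d$ measurements.
\end{enumerate}
If $\rho(t)=O(t^2)$ as $t\to+\infty$ or as $t\to-\infty$, then (b) and (c) hold with $a=e_1$.
\end{theorem}

The last condition covers the Lasso, the elastic net, nonnegative least squares and entropy penalties. For every penalty, sketch-and-solve achieves Eq.~\eqref{eq:target} with $O(\epsilon^{-2}d^2)$ rows (Lemma~\ref{lem:plugin}). Hence (b) and (c) are tight up to a factor $\log d$.

For the Lasso we can say which instances are expensive. Take $R(x)=\|x\|_1$; any other regularization weight reduces to this one by scaling $(A,b)$. Let $A_j$ be the $j$-th column of $A$. Call coordinate $j$ \emph{settled} if
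\begin{equation}\label{eq:settled}
 |x^\star_j|>\eta\|r\|_2\|A^\dagger\|_{\op}\qquad\text{or}\qquad |A_j^\top r|<1-\eta\|A_j\|_2\|r\|_2,
\end{equation}
and \emph{borderline} otherwise. A settled coordinate is selected, or rejected, with a margin of the target accuracy.

\begin{theorem}[Lasso]\label{thm:lasso}
On Lasso instances with at most $k\leq d$ borderline coordinates, a row sketch with
\[
 m=O\big(\epsilon^{-2}d\,(k+\log(d/\delta))\big)
\]
rows gives the $\ell_\infty$ guarantee with probability at least $1-\delta$. The decoder need not know which coordinates are borderline. Conversely, there is a universal $C$ such that, for $k\geq C$ and $n\geq C\epsilon^{-2}dk$, every row sketch achieving Eq.~\eqref{eq:target} with $a=e_1$ on these instances has $\Omega(\epsilon^{-2}dk/\log k)$ rows.
\end{theorem}

Both upper bounds come from one decoder, which works for every penalty.

\begin{theorem}[Backward coordinate-wise guarantee]\label{thm:backward}
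There is a row sketch with $O(\epsilon^{-2}d\log(d/\delta))$ rows with the following property. For every fixed penalty $R$, separable or not, and every fixed $A,b$, with probability at least $1-\delta$ the decoder outputs
\[
 \widehat x=x_R(A,b+Aw)\qquad\text{for some $w$ with}\qquad \|w\|_\infty\leq\frac{\epsilon}{\sqrt d}\|r\|_2\|A^\dagger\|_{\op}.
\]
The decoder solves $O(\log(2d/\epsilon))$ penalized quadratic problems in $d$ variables.
\end{theorem}

Finally, the lower bound extends to nonseparable constraints, where it is tight up to a constant, and to other norms.

\begin{theorem}[Convex constraints and $\ell_p$ regression]\label{thm:more}
\leavevmode
\begin{enumerate}
\item[(a)] For every large $d$ there is a closed convex set in $\R^d$ such that, if $R$ is its indicator and $n\geq C\epsilon^{-2}d^2$, the optimal row count for Eq.~\eqref{eq:target} with $a=e_1$ is $\Theta(\epsilon^{-2}d^2)$.
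\item[(b)] Fix $p\in(1,\infty)\setminus\{2\}$. There is $C_p$ such that the following holds for $d\geq C_p$ and $n\geq(d/\epsilon)^{C_p}$. Put $x^\star:=\arg\min_x\|Ax-b\|_p$ and $\sigma_p(A):=\min_{\|x\|_2=1}\|Ax\|_p$. Achieving
\[
 |\widehat x_1-x_1^\star|\leq\frac{\epsilon}{\sqrt d}\cdot\frac{\|Ax^\star-b\|_p}{\sigma_p(A)}
\]
on all inputs requires $\Omega_p(\epsilon^{-2}d^2/\log d)$ rows in a row sketch, and $\Omega_p(\epsilon^{-2}d^3/\log d)$ measurements in a general linear sketch.
\end{enumerate}
\end{theorem}

At $p=2$, the guarantee in (b) is exactly Eq.~\eqref{eq:target} for least squares.

The closest earlier lower bounds are the $\Omega(\epsilon^{-2}d)$ bound of~\cite{psw17} for sketch-and-solve, and the bound of Pilanci and Wainwright~\cite{pw16} on the prediction-norm error of sketched constrained least squares. Like~\cite{pw16}, we reduce sketching to a Gaussian estimation problem. We then use two priors that noise makes indistinguishable, a method from nonsmooth functional estimation due to Lepski, Nemirovski and Spokoiny~\cite{lns99} and Cai and Low~\cite{cl11}. Our decoder combines the proximal step of the iterative Hessian sketch~\cite{pw16}, which needs repeated access to the data, with the recursive gradient estimator of~\cite{nlst17}. Theorem~\ref{thm:backward} is related in spirit to debiasing under Gaussian designs~\cite{bz23}.

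We do not close the factor $\log d$ for separable penalties, and we do not prove a matching upper bound for $\ell_p$ regression. Our bounds for general linear sketches count real measurements, and their hard inputs have a condition number that depends on the law of the sketch.

\paragraph{Roadmap.}
Section~\ref{sec:prior} records what the standard argument gives. Section~\ref{sec:decoder} defines the decoder and bounds its backward error. Section~\ref{sec:core} proves the core lemma behind all the lower bounds. Section~\ref{sec:consequences} derives the four theorems.

\section{What Prior Arguments Give}\label{sec:prior}

We write $\col(A)$ for the column space of $A$ and $P_{\cE}$ for the orthogonal projector onto a subspace $\cE$. We use two facts from convex analysis repeatedly. First, $x=x_R(A,b)$ if and only if $A^\top(b-Ax)\in\partial R(x)$. Second, $\partial R$ is monotone: $\langle\xi-\xi',x-x'\rangle\geq0$ for $\xi\in\partial R(x)$ and $\xi'\in\partial R(x')$.

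A matrix $S$ has \emph{distortion $\gamma$} on $\cE$ if $|\langle Su,Sv\rangle-\langle u,v\rangle|\leq\gamma\|u\|_2\|v\|_2$ for all $u,v\in\cE$.

\begin{fact}[{\cite[Theorem~4.6.1]{v18}}]\label{fact:ose}
Let $S\in\R^{m\times n}$ have independent $\cN(0,1/m)$ entries, and let $\cE$ be a fixed subspace. If $0<\gamma\leq1$, $L\geq1$ and $m\geq C\gamma^{-2}(\dim\cE+L)$, then $S$ has distortion $\gamma$ on $\cE$ with probability at least $1-e^{-L}$.
\end{fact}

The next lemma is the usual analysis of sketch-and-solve; compare~\cite{pw15}.

\begin{lemma}[Euclidean error]\label{lem:plugin}
If $S$ has distortion $\gamma<1$ on $\col([A,b])$, then $x':=x_R(SA,Sb)$ satisfies $\|A(x'-x^\star)\|_2\leq\frac{\gamma}{1-\gamma}\|r\|_2$.
\end{lemma}

\begin{proof}
Put $e:=A(x'-x^\star)$. Monotonicity gives $\langle S(r-e),Se\rangle-\langle r,e\rangle\geq0$. Therefore
\[
 (1-\gamma)\|e\|_2^2\leq\|Se\|_2^2\leq\langle Sr,Se\rangle-\langle r,e\rangle\leq\gamma\|r\|_2\|e\|_2. \qedhere
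\]
\end{proof}

Taking $\gamma=\eta/2$ gives Eq.~\eqref{eq:target} for all $a$ with $O(\epsilon^{-2}d(d+\log(1/\delta)))$ rows. The sharper Gaussian arguments of~\cite{psw17,sz26} use that $A^\top r=0$ and that the error is linear in $Sr$ once $SA$ is fixed. A general penalty destroys both properties.

\section{The Recursive Gradient Decoder}\label{sec:decoder}

Song and Zhang~\cite{sz26} show that a fixed-vector bound can fail for a vector that depends on the sketch. We avoid this dependence by splitting the sketch into blocks. Each block after the first multiplies one vector, which is determined by the earlier blocks. All blocks are applied to the data in the same pass.

\begin{definition}[Recursive gradient decoder]\label{def:decoder}
Fix $0<\alpha\leq1$ and $1\leq k\leq d$. Put $K:=1+\lceil\log_4(1/\alpha)\rceil$ and, for $0\leq t\leq K$,
\[
 L_t:=t+\log(8/\delta),\qquad m_t:=\big\lceil C\big(d+L_t+2^{-t}\alpha^{-2}(k+L_t)\big)\big\rceil .
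\]
The sketch stacks independent matrices $S_t\in\R^{m_t\times n}$ with independent $\cN(0,1/m_t)$ entries. Set $x_0:=x_R(S_0A,S_0b)$, $v_0:=Ax_0-b$ and $g_0:=0$. For $t=1,\ldots,K$, set
\begin{align*}
 g_t&:=g_{t-1}+(S_tA)^\top S_tv_{t-1},\\
 x_t&:=\arg\min_x\ \langle g_t,x\rangle+\tfrac12\|S_0A(x-x_{t-1})\|_2^2+R(x),\\
 v_t&:=A(x_t-x_{t-1}).
\end{align*}
The output is $\widehat x:=x_K$.
\end{definition}

The decoder needs only the products $S_tv_{t-1}$, which it computes from $S_tA$ and $S_tb$. Since $K^2=O(\alpha^{-2})$, the total row count is
\begin{equation}\label{eq:rows}
 m=O\big(d\log(2/\alpha)+\alpha^{-2}(k+\log(1/\delta))\big).
\end{equation}

\begin{lemma}[Backward error]\label{lem:backward}
Fix $R,A,b$. There is a random vector $\omega\in\col(A)$ such that $\widehat x=x_R(A,b+\omega)$ almost surely. For each fixed subspace $\cE\subseteq\col(A)$ of dimension at most $k$, we have $\|P_{\cE}\omega\|_2\leq\alpha\|r\|_2$ with probability at least $1-\delta$.
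\end{lemma}

\begin{proof}
The matrix $S_0A$ has full column rank almost surely, so the iterates are well defined. Their optimality conditions read
\[
 \xi_t:=-g_t-A^\top S_0^\top S_0v_t\in\partial R(x_t),\qquad 0\leq t\leq K.
\]
Define
\[
 \omega:=P_{\col(A)}\Big(\sum_{t=1}^K(I-S_t^\top S_t)v_{t-1}+(I-S_0^\top S_0)v_K\Big).
\]
Since $Ax_K-b=\sum_{t=0}^Kv_t$, we have $A^\top(b+\omega-Ax_K)=\xi_K$. This proves the first assertion.

We now ask for two properties. First, every $S_t$ has distortion $1/9$ on $\col([A,b])$. Second, for $t\geq1$, the block $S_t$ has distortion $\gamma_t:=2^{t/2}\alpha/20$ on $\cE+\operatorname{span}(v_{t-1})$. This subspace depends only on $S_0,\ldots,S_{t-1}$, so Fact~\ref{fact:ose} applies conditionally on those blocks. (If $\gamma_t>1$, the first property already implies the second.) The total failure probability is at most $2\sum_te^{-L_t}\leq\delta$.

Assume both properties. The inequality $\langle\xi_t-\xi_{t-1},x_t-x_{t-1}\rangle\geq0$ gives the middle step of
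\[
 \tfrac89\|v_t\|_2^2\leq\|S_0v_t\|_2^2\leq\langle v_t,(S_0^\top S_0-S_t^\top S_t)v_{t-1}\rangle\leq\tfrac29\|v_t\|_2\|v_{t-1}\|_2,
\]
and the first property gives the outer steps. Lemma~\ref{lem:plugin} gives $\|v_0\|_2\leq\frac98\|r\|_2$, so $\|v_t\|_2\leq\frac98\,4^{-t}\|r\|_2$. Consequently,
\[
 \|P_{\cE}\omega\|_2\leq\sum_{t=1}^K\gamma_t\|v_{t-1}\|_2+\tfrac19\|v_K\|_2\leq\alpha\|r\|_2 .
\]
Here the first step applies the two properties to the terms of $\omega$, and the second sums a geometric series and uses $4^{-K}\leq\alpha$.
\end{proof}

The probabilistic part of the proof uses only Fact~\ref{fact:ose} and independence of the blocks. It therefore applies to any fast embedding with the same distortion bounds.

\section{Proof of the Core Lower Bound}\label{sec:core}

The argument has three stages. We first construct two laws for a small problem that have different solutions but look alike through Gaussian noise. We then embed the small problem so that any short row sketch adds this much noise. Finally, we reduce general linear sketches to row sketches.

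We denote the number of variables in the small problem by $q$. The constants $c_1,C_1$ below, and those implicit in $O(\cdot)$, may depend on $\rho$ but not on $q$, $d$ or $\epsilon$. We assume that $q$ is large in terms of these constants.

\begin{definition}[Hard pair]\label{def:hard}
Let $R$ be a penalty on $\R^q$ and let $a$ be a unit vector. A \emph{hard pair at noise level $\sigma$} consists of laws $\cD_0,\cD_1$ on $\R^q$, a number $z$, and a matrix $B\in\R^{q\times q}$ with singular values in $[1/2,2]$, such that:
\begin{enumerate}
\item[(i)] $\TV\big(\cD_0*\cN(0,\sigma^2I),\ \cD_1*\cN(0,\sigma^2I)\big)\leq1/20$.
\item[(ii)] For $i\in\{0,1\}$ and $\vartheta\sim\cD_i$, with probability at least $0.98$ the point $x^\circ:=x_R(B,\vartheta)$ satisfies
\[
 (-1)^i(a^\top x^\circ-z)\geq c_1\sqrt q,\qquad\|\vartheta\|_2+\|x^\circ\|_2\leq C_1\sqrt q.
\]
\end{enumerate}
\end{definition}

\subsection{Hard Pairs Supplied by Nonlinearity}

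\begin{lemma}[Two scalar laws]\label{lem:priors}
Let $f:\R\to\R$ be Lipschitz and not affine. There are laws $\pi_0,\pi_1$ with finite variances and equal means, and constants $c_f,C_f>0$, such that $\E_{\pi_1}f>\E_{\pi_0}f$ and, for all $\sigma\geq1$,
\[
 \TV\big(\pi_0*\cN(0,\sigma^2),\ \pi_1*\cN(0,\sigma^2)\big)\leq C_fe^{-c_f\sigma^2}.
\]
\end{lemma}

\begin{proof}
View $f$ as a tempered distribution. If its Fourier transform were supported at the origin, then $f$ would be a polynomial, and a Lipschitz polynomial is affine. Hence there is a Schwartz function $\psi$ with $\int f\psi\neq0$ whose transform $\widehat\psi$ vanishes on some interval $[-\tau,\tau]$. The transforms of its real and imaginary parts vanish there too. We may thus assume that $\psi$ is real, $\int f\psi>0$ and $\int|\psi|=2$.

Since $\widehat\psi$ vanishes near zero, $\int\psi(t)\,dt=\int t\psi(t)\,dt=0$. The positive and negative parts of $\psi$ are therefore probability densities with equal means and finite variances. Call them $\pi_1$ and $\pi_0$.

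The smoothed densities differ by a function $u$ with $\widehat u(\zeta)=\widehat\psi(\zeta)e^{-\sigma^2\zeta^2/2}$. We have
\[
 \|u\|_{L^1}\leq\Big(\pi\int(1+t^2)u(t)^2\,dt\Big)^{1/2}\leq C\big(\|\widehat u\|_{L^2}+\|\widehat u\,'\|_{L^2}\big)\leq C_\psi(1+\sigma^2)e^{-\sigma^2\tau^2/2}.
\]
The first step is Cauchy--Schwarz, the second is Plancherel's identity, and the third uses that $\widehat\psi$ is a Schwartz function vanishing on $[-\tau,\tau]$.
\end{proof}

\begin{lemma}[Separable penalties]\label{lem:separable}
Let $\rho$ be as in Theorem~\ref{thm:main} and not a polynomial of degree at most two. A hard pair at noise level $O(\sqrt{\log q})$ exists in each of the following cases:
\begin{enumerate}
\item[(a)] $R(x)=\sum_{j=1}^q\rho(x_j)$ and $a=\one/\sqrt q$.
\item[(b)] $R(x)=\sum_{j=1}^q\rho(x_j)$ and $a=e_1$, provided that $\rho(t)=O(t^2)$ as $t\to+\infty$ or as $t\to-\infty$.
\item[(c)] $R(x)=\sum_{j=2}^q\rho(x_j)$ and $a=e_1$.
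\end{enumerate}
\end{lemma}

\begin{proof}
Let $\prox(u)$ and $\varphi(u)$ be the minimizer and the minimum of $t\mapsto\frac12(t-u)^2+\rho(t)$. The Moreau envelope $\varphi$ is convex with derivative $f(u):=u-\prox(u)$. Both $f$ and $\prox$ are $1$-Lipschitz.

We claim that $f$ is not affine. The range of $\prox$ contains the interior of the domain of $\rho$, so $\prox$ is not constant. If $\prox$ were affine and nonconstant, then $\partial\rho=\prox^{-1}-\mathrm{id}$ would be an affine function on all of $\R$. This is excluded by assumption.

Take $\pi_0,\pi_1$ from Lemma~\ref{lem:priors}, and write $\E_{\pi_0}f=\mu-2\Delta$ and $\E_{\pi_1}f=\mu+2\Delta$ with $\Delta>0$. Choose $\sigma=O(\sqrt{\log q})$ so that the distance in that lemma is at most $1/(20q)$. In each case below, $\cD_i$ is obtained from at most $q$ independent draws from $\pi_i$ by a translation that does not depend on $i$. Condition (i) then follows from subadditivity of total variation over products.

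{\bf Proof of (a).}
Take $B=I$ and $\cD_i=\pi_i^{\otimes q}$, so that $x^\circ_j=\prox(\vartheta_j)$. Since $\pi_0$ and $\pi_1$ have equal means, the expectation of $a^\top x^\circ$ is larger by $4\Delta\sqrt q$ under $\cD_0$ than under $\cD_1$. Its variance is $O(1)$. Let $z$ be the midpoint of the two expectations. Chebyshev's inequality gives the separation in (ii), and Markov's inequality gives the norm bound.

{\bf Proof of (b).}
By the reflection $x\mapsto-x$, we may assume that the growth condition holds at $+\infty$. Convexity then gives an interior point $t_0$ of the domain and a constant $L$ such that every subgradient of $\rho$ at $t\geq t_0$ has absolute value at most $L(1+t-t_0)$. Put
\[
 s:=q-1,\qquad\ell:=\frac{\Delta\sqrt s}{4+4L},\qquad z:=t_0+\ell .
\]
Draw $\theta_2,\ldots,\theta_q$ independently from $\pi_i$, and define, for $j\geq2$,
\[
 (Bx)_1:=x_1,\qquad(Bx)_j:=x_j-\frac{x_1}{\sqrt s},\qquad\vartheta_1:=z+\mu\sqrt s,\qquad\vartheta_j:=\theta_j-\frac z{\sqrt s}.
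\]
The singular values of $B$ are $1$ and $(\sqrt5\pm1)/2$. Minimizing over $x_2,\ldots,x_q$ shows that $x_1^\circ$ minimizes the convex function
\[
 \Phi(t):=\tfrac12(t-\vartheta_1)^2+\rho(t)+\sum_{j=2}^q\varphi\Big(\theta_j+\frac{t-z}{\sqrt s}\Big).
\]
Put $Z:=s^{-1/2}\sum_{j\geq2}(f(\theta_j)-\mu)$. For $|t-z|\leq\ell$, every subgradient of $\Phi$ at $t$ differs from $Z$ by at most
\[
 \ell+L(1+2\ell)+\ell=\tfrac12\Delta\sqrt s+L.
\]
The three summands come from the three terms of $\Phi$; the last uses that $f$ is $1$-Lipschitz.

By Chebyshev's inequality, with probability at least $0.99$ we have $Z\geq\Delta\sqrt s$ when $i=1$, and $Z\leq-\Delta\sqrt s$ when $i=0$. In the first case all these subgradients are positive, so $x_1^\circ\leq z-\ell$. In the second they are negative, so $x_1^\circ\geq z+\ell$.

Markov's inequality gives $\|\vartheta\|_2=O(\sqrt q)$ with probability at least $0.99$. The objective is $\frac14$-strongly convex, and on this event it has a subgradient of norm $O(\sqrt q)$ at $t_0\one$. Hence $\|x^\circ\|_2=O(\sqrt q)$.

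{\bf Proof of (c).}
Repeat the proof of (b) with $L=0$ and any interior point $t_0$ of the domain. The term $\rho(t)$ is now absent from $\Phi$, so no growth condition is needed.
\end{proof}

A nonseparable constraint is hard already at constant noise. The construction uses the soft covering phenomenon~\cite{wyn75}.

\begin{lemma}[A hard constraint]\label{lem:constraint}
There is a closed convex set in $\R^q$ whose indicator has a hard pair at noise level $10$ for $a=e_1$.
\end{lemma}

\begin{proof}
Put $s:=q-1$ and $N:=\lceil e^{s/10}\rceil$. For $\theta\in\{\pm1\}^s$, let $p_\theta$ be the density of $\cN(\theta,100I)$, and let $\bar p$ be its average over the cube. By convexity,
\[
 \int p_\theta^2/\bar p\leq\max_{\theta'}\int p_\theta^2/p_{\theta'}=e^{4s/100}.
\]
If $\theta^1,\ldots,\theta^N$ are independent uniform vertices, the expected $\chi^2$-divergence of $N^{-1}\sum_lp_{\theta^l}$ from $\bar p$ is therefore at most $e^{4s/100}/N=o(1)$. Fix a list for which the total variation distance is at most $1/20$, and let $Q$ be its convex hull.

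Take the set $\{(t,y):\operatorname{dist}(y,Q)\leq t\}$, $B=I$ and $\vartheta=(0,\theta)$. Let $\theta$ be uniform on the cube under $\cD_0$ and uniform on the list under $\cD_1$. Then (i) holds, and $x_1^\circ=\operatorname{dist}(\theta,Q)/2$, which is zero under $\cD_1$. Under $\cD_0$, Hoeffding's inequality gives $\max_l\langle\theta,\theta^l\rangle\leq s/2$ except with probability $Ne^{-s/8}=o(1)$. In that case $\operatorname{dist}(\theta,Q)\geq\sqrt s/2$, so we may take $z=\sqrt s/8$. The norm bound holds because the set contains a point of norm $\sqrt s$.
\end{proof}

\subsection{From General Measurements to Rows}

A general linear sketch could spend all its measurements on a few columns, which would defeat the product laws above. We prevent this by adding large noise in $h$ generic column directions. The next lemma shows that the measurements unaffected by this noise factor through a row sketch. Its maximal-rank argument goes back to Flanders~\cite{fla62}.

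\begin{lemma}[Generic kernels]\label{lem:generic}
Let $d=q+h$ with $h\geq1$, and let $\cL\subseteq\R^{n\times(d+1)}$ be a subspace of dimension at most $M$. For almost every $(H,u)\in\R^{h\times q}\times\R^h$, the matrix $W:=[H,I_h,u]$ has the following property. The columns of all $F\in\cL$ with $FW^\top=0$ span a space $\mathcal V$ of dimension at most $M/h$.
\end{lemma}

\begin{proof}
For any $W\in\R^{h\times(d+1)}$, define $T_W:\cL\to\R^{n\times h}$ by $T_W(F):=FW^\top$. The matrices $W$ that maximize the rank of $T_W$ form the complement of a proper algebraic set. This complement is invariant under left multiplication by invertible matrices. It thus contains one matrix of the form $[H,I_h,u]$, and hence almost every such matrix.

Fix such a $W$, and choose $F_1,\ldots,F_l\in\cL$ whose images form a basis of the range of $T_W$. Let $F\in\ker T_W$ and let $W'$ be arbitrary. By maximality of the rank, for every $t\neq0$ the $l+1$ matrices
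\[
 T_{W+tW'}(F_1),\ \ldots,\ T_{W+tW'}(F_l),\qquad t^{-1}T_{W+tW'}(F)=FW'^\top
\]
are linearly dependent. Letting $t\to0$ shows that $FW'^\top$ lies in the range of $T_W$. Taking $W'$ with a single nonzero entry places any column of $F$ in any of the $h$ positions. The range therefore contains every $n\times h$ matrix with columns in $\mathcal V$, and $h\dim\mathcal V\leq M$.
\end{proof}

\subsection{The Core Lemma}

Fix a hard pair in dimension $q\leq d$ with $\sigma=O(\sqrt{\log q})$, and put
\begin{equation}\label{eq:parameters}
 \nu:=\frac{c_1\sqrt q}{100\,\eta},\qquad m_*:=\Big\lfloor\frac{\nu^2}{9\sigma^2}\Big\rfloor=\Omega\Big(\frac{dq}{\epsilon^2\sigma^2}\Big).
\end{equation}
Then $\nu=\Omega(\sqrt{qd})$ and $m_*\geq q$. Let $G\in\R^{n\times(q+1)}$ and $G'\in\R^{n\times h}$ be independent standard Gaussian matrices, and let $\vartheta\sim\cD_i$. We consider two random inputs:
\[
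 X:=GY,\quad Y:=\begin{bmatrix}B&\vartheta\\0&\nu\end{bmatrix},
 \qquad\qquad
 X_\kappa:=[G,G']\,Y_\kappa,\quad Y_\kappa:=\begin{bmatrix}B&0&\vartheta\\0&0&\nu\\\kappa H&\kappa I_h&\kappa u\end{bmatrix}.
\]
In the second, $d=q+h$, $\kappa\geq1$, and $(H,u)$ is drawn independently from a fixed law with a density.

\begin{lemma}[Core lemma]\label{lem:core}
In neither of the following settings can a decoder guess $i$ with probability at least $0.6$ under both $i=0$ and $i=1$.
\begin{enumerate}
\item[(a)] It is given a row sketch of $X$ with at most $m_*$ rows.
\item[(b)] It is given a general linear sketch of $X_\kappa$ with at most $hm_*$ measurements, where $\kappa$ is sufficiently large in terms of the laws of the sketch and of $(H,u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to bound the total variation distance between the decoder's two views by $0.1$.

{\bf Proof of (a).}
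Condition on $S$ and pad it with zero rows to $m_*$ rows. Then $SG$ has the law of $(SS^\top)^{1/2}[\Gamma,g]$, where $\Gamma\in\R^{m_*\times q}$ and $g\in\R^{m_*}$ are independent standard Gaussians. Thus $SX$ can be simulated from $(\Gamma,\ \Gamma\vartheta+\nu g)$.

Since $m_*\geq q$, we have $\|\Gamma\|_{\op}\leq3\sqrt{m_*}$ with probability at least $0.99$. On this event, $\sigma^2\Gamma\Gamma^\top\preceq\nu^2I$. Given such a $\Gamma$, the vector $\Gamma\vartheta+\nu g$ has the law of
\[
 \Gamma(\vartheta+\sigma g')+(\nu^2I-\sigma^2\Gamma\Gamma^\top)^{1/2}g''
\]
for independent standard Gaussians $g',g''$. This is a randomized function of $\vartheta+\sigma g'$. By Definition~\ref{def:hard}(i), the distance is at most $0.05+0.01=0.06$.

{\bf Proof of (b).}
Condition on the sketch and on $W=[H,I_h,u]$. Let $\cL$ be the span of the measurement matrices, let $\cL_0:=\{F\in\cL:FW^\top=0\}$, and let $\cL_1$ be the orthogonal complement of $\cL_0$ in $\cL$. Write $X_\kappa=X'+\kappa G'W$, where $X'$ is $X$ with $h$ zero columns inserted.

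We have $\langle F,G'W\rangle=\langle FW^\top,G'\rangle$. Hence $P_{\cL_0}(G'W)=0$, while $Z:=P_{\cL_1}(G'W)$ is a nondegenerate Gaussian on $\cL_1$, independent of $X'$. The view is a function of
\[
 \big(P_{\cL_0}X',\ Z+\kappa^{-1}P_{\cL_1}X'\big).
\]
As $\kappa\to\infty$, this pair converges in total variation to $(P_{\cL_0}X',Z)$, by dominated convergence over $X'$.

For $F\in\cL_0$ we have $\langle F,X'\rangle=\langle F,P_{\mathcal V}X'\rangle$, with $\mathcal V$ as in Lemma~\ref{lem:generic}. Almost surely $\dim\mathcal V\leq m_*$, so $P_{\cL_0}X'$ is a function of a row sketch of $X$ with at most $m_*$ rows. By the proof of (a), the conditional distance has limit superior at most $0.06$. Averaging over the sketch and $W$, and applying the reverse Fatou lemma, proves the claim.
\end{proof}

The lemma is unaffected if we multiply the input by a known scalar or append known rows and columns, since the decoder can simulate these operations by linearity.

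\section{Regression Consequences}\label{sec:consequences}

\subsection{Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
Use Definition~\ref{def:decoder} with $\alpha=\eta$, $k=1$ and failure parameter $\delta/(d+1)$. By Eq.~\eqref{eq:rows}, the row count is $O(\epsilon^{-2}d\log(d/\delta))$. Put $w:=A^\dagger\omega$, so that $\omega=Aw$ and $w_j=\langle(A^\dagger)^\top e_j,\omega\rangle$. Apply Lemma~\ref{lem:backward} to the $d$ lines spanned by the vectors $(A^\dagger)^\top e_j\in\col(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Use the same sketch, and let $\lambda:=\rho''\geq0$. The solution is affine in the labels, so
\[
 a^\top(\widehat x-x^\star)=\langle u,\omega\rangle,\qquad u:=A(A^\top A+\lambda I)^{-1}a.
\]
The vector $u\in\col(A)$ does not depend on the sketch, and $\|u\|_2\leq\|A^\dagger\|_{\op}\|a\|_2$. Apply Lemma~\ref{lem:backward} to its span, for the given $a$ and for $e_1,\ldots,e_d$.
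\end{proof}

For the Lasso we use a primal-dual witness, as in~\cite{wai09}, but leave the borderline coordinates undecided.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:lasso}]
We may assume $k\geq1$. Let $J_1$ and $J_0$ be the sets of coordinates satisfying the first and the second condition in Eq.~\eqref{eq:settled}, and let $J_2$ be the borderline set. Put $\cE_1:=\operatorname{span}\{A_j:j\in J_1\}$. Let $\cE_2$ be the orthogonal complement of $\cE_1$ in $\operatorname{span}\{A_j:j\in J_1\cup J_2\}$, so that $\dim\cE_2\leq k$. Let $\mathcal U$ consist of the $2d$ vectors $A_j$ and $(A^\dagger)^\top e_j$.

Use Definition~\ref{def:decoder} with $\alpha=\eta/3$ and failure parameter $\delta/(4d+1)$. Eq.~\eqref{eq:rows} gives the stated row count. By Lemma~\ref{lem:backward}, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
 \|P_{\cE_2}\omega\|_2\leq\alpha\|r\|_2,\qquad
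 \max\{|\langle u,\omega\rangle|,\ |\langle P_{\cE_1}u,\omega\rangle|\}\leq\alpha\|u\|_2\|r\|_2\quad\text{for all }u\in\mathcal U.
\end{equation}

Define $\widetilde R(x):=\sum_{j\in J_1}\operatorname{sign}(x_j^\star)x_j+\sum_{j\in J_2}|x_j|$ if $x$ vanishes on $J_0$, and $\widetilde R(x):=+\infty$ otherwise. The Lasso optimality conditions give $x^\star=x_{\widetilde R}(A,b)$. Put
\[
 \widetilde x:=x_{\widetilde R}(A,b+\omega),\qquad e:=A(\widetilde x-x^\star)\in\cE_1\oplus\cE_2 .
\]
The residual of $\widetilde x$ is $r+\omega-e$. Stationarity in the coordinates $J_1$ gives $P_{\cE_1}(\omega-e)=0$, and monotonicity gives $\langle\omega-e,e\rangle\geq0$. Together they imply $\|P_{\cE_2}e\|_2\leq\|P_{\cE_2}\omega\|_2$. Hence Eq.~\eqref{eq:good} yields, for $u\in\mathcal U$,
\[
 |\langle u,e\rangle|\leq|\langle P_{\cE_1}u,\omega\rangle|+\|u\|_2\|P_{\cE_2}\omega\|_2\leq2\alpha\|u\|_2\|r\|_2 .
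\]
Taking $u=(A^\dagger)^\top e_j$ shows that $\widetilde x$ satisfies the $\ell_\infty$ guarantee and has the signs of $x^\star$ on $J_1$. Taking $u=A_j$ for $j\in J_0$ gives
\[
 |A_j^\top(r+\omega-e)|\leq|A_j^\top r|+3\alpha\|A_j\|_2\|r\|_2<1 .
\]
Thus $\widetilde x$ satisfies the Lasso optimality conditions for $(A,b+\omega)$, and $\widetilde x=\widehat x$.
\end{proof}

\subsection{Lower Bounds for Penalized Least Squares}

Our hard inputs are themselves Gaussian sketches of the square matrices $Y$ and $Y_\kappa$. Lemma~\ref{lem:plugin} therefore locates their solutions.

\begin{lemma}[From the square problem to the input]\label{lem:transfer}
Let $[\bar A,\bar b]$ be a square matrix of order $l$, and put $\bar x:=x_R(\bar A,\bar b)$. Assume $\|\bar A^\dagger\|_{\op}\leq4$, $\|\bar A\bar x-\bar b\|_2\leq2\nu$, $\eta\leq1/4$ and $n\geq C\eta^{-2}l$. Let $[A,b]:=n^{-1/2}\Gamma[\bar A,\bar b]$ for a standard Gaussian $\Gamma\in\R^{n\times l}$. With probability at least $0.99$, the following hold:
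\begin{enumerate}
\item[(a)] $\|r\|_2\leq4\nu$, $\|A^\dagger\|_{\op}\leq8$, and the condition number of $A$ is at most $3/2$ times that of $\bar A$.
\item[(b)] Every $\widehat x$ satisfying Eq.~\eqref{eq:target} for a unit vector $a$ has $|a^\top(\widehat x-\bar x)|\leq48\eta\nu=0.48\,c_1\sqrt q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:ose}, $n^{-1/2}\Gamma$ has distortion $\eta$ on $\R^l$ with probability at least $0.99$. Lemma~\ref{lem:plugin} then gives $\|\bar A(x^\star-\bar x)\|_2\leq4\eta\nu$. Hence $\|\bar Ax^\star-\bar b\|_2\leq3\nu$, and the distortion bound gives (a). For (b), we have $\|x^\star-\bar x\|_2\leq16\eta\nu$, and the right side of Eq.~\eqref{eq:target} is at most $32\eta\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:more}(a)]
Take $q=d$ and a hard pair from Lemma~\ref{lem:separable}(a), Lemma~\ref{lem:separable}(b) or Lemma~\ref{lem:constraint}. Use the input $n^{-1/2}X$. For $[\bar A,\bar b]=Y$ we have $\bar x=x^\circ$. On the event of Definition~\ref{def:hard}(ii), its residual has norm at most $\nu+O(\sqrt q)\leq2\nu$.

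With probability at least $0.97$, both this event and the conclusions of Lemma~\ref{lem:transfer} hold. The condition number of $A$ is then at most $6$, and any correct answer reveals $i$ through the sign of $a^\top\widehat x-z$. This guesses $i$ with probability at least $\frac23\cdot0.97>0.6$. By Lemma~\ref{lem:core}(a), the sketch has more than $m_*$ rows, and Eq.~\eqref{eq:parameters} gives the stated bounds. The upper bound in Theorem~\ref{thm:more}(a) follows from Lemma~\ref{lem:plugin}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lasso}]
Use the preceding input with $q=k$, $\rho(t)=|t|$, $a=e_1$ and $n-(d-k)$ rows. Append $d-k$ variables and rows forming the diagonal block $d\cdot I_{d-k}$, with all new labels equal to $dT$, where $T:=2+8\eta(4\nu+1)$.

The problem decouples. Each new coordinate of $x^\star$ equals $T-d^{-2}$ and leaves residual $1/d$. On the good event we thus have $\|r\|_2\leq4\nu+1$ and $\|A^\dagger\|_{\op}\leq8$. All new coordinates are settled, so at most $k$ coordinates are borderline. The bound of Lemma~\ref{lem:transfer}(b) grows by at most $8\eta$, so a correct answer still reveals $i$. The sketch must have more than $m_*=\Omega(\epsilon^{-2}dk/\log k)$ rows.
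\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take $q=\lceil d/2\rceil$, $h=d-q$ and a hard pair from Lemma~\ref{lem:separable}(a) or (b). Extend $a$ by zeros, and write the variables as $(x,y)\in\R^q\times\R^h$.

Choose an interval $[t_0-\tau,t_0+\tau]$ in the interior of the domain of $\rho$, and let $L$ bound the absolute values of the subgradients there. Draw $(H,u)$ uniformly from a ball around $(0,t_0\one)$, chosen so small that
\[
 \|H\|_{\op}\leq\tfrac14,\qquad4L\sqrt h\,\|H\|_{\op}\leq1,\qquad\|u-Hx-t_0\one\|_\infty\leq\tau\ \text{ whenever }\|x\|_2\leq C_1\sqrt q+1.
\]
Use the input $n^{-1/2}X_\kappa$. We check the hypotheses of Lemma~\ref{lem:transfer} for $[\bar A,\bar b]=Y_\kappa$, uniformly in $\kappa\geq1$, on the event of Definition~\ref{def:hard}(ii).

At $\kappa=1$, the smallest singular value of $\bar A$ is at least $\frac12-\|H\|_{\op}\geq\frac14$. It does not decrease with $\kappa$.

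Minimizing over $y$ adds the convex function
\[
 \Psi(x):=\sum_{j=1}^h\varphi_\kappa\big((u-Hx)_j\big),\qquad\varphi_\kappa(v):=\min_t\ \tfrac{\kappa^2}2(t-v)^2+\rho(t),
\]
to the objective that defines $x^\circ$. If $t(v)$ is the minimizer, then $\varphi_\kappa'(v)=\kappa^2(v-t(v))\in\partial\rho(t(v))$. Monotonicity between $t(v)$ and $v$ gives $|\varphi_\kappa'(v)|\leq L$ for $|v-t_0|\leq\tau$. Hence $\|\nabla\Psi(x^\circ)\|_2\leq1/4$. By $\frac14$-strong convexity, the first $q$ coordinates of $\bar x$ are within distance $1$ of $x^\circ$. Each of the last $h$ residuals then has absolute value at most $L/\kappa$, so the whole residual has norm at most $\nu+O(\sqrt d)\leq2\nu$.

By Lemma~\ref{lem:transfer}, a correct answer estimates $a^\top x^\circ$ within $0.48\,c_1\sqrt q+1<c_1\sqrt q$. For every $\kappa\geq1$, we therefore guess $i$ with probability above $0.6$. Lemma~\ref{lem:core}(b) gives $M>hm_*=\Omega(\epsilon^{-2}d^3/\log d)$.
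\end{proof}

\subsection{The Lower Bound for $\ell_p$ Regression}

Gaussian rows make the $\ell_p$ loss nearly quadratic, and a few coordinate rows act as a nonquadratic penalty. We use the matrix deviation inequality~\cite[Theorem~11.1.5]{v18}: if $\|\cdot\|$ is a norm on $\R^{n'}$ with $\|\cdot\|\leq\beta\|\cdot\|_2$, and $\Gamma\in\R^{n'\times l}$ and $g\in\R^{n'}$ are standard Gaussian, then
\begin{equation}\label{eq:deviation}
 \E\sup_{\|v\|_2=1}\big|\,\|\Gamma v\|-\E\|g\|\,\big|\leq C\beta\sqrt l.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:more}(b)]
Constants in this proof depend on $p$. We treat general linear sketches first. Take $q=\lceil d/2\rceil$, $h=d-q$ and the hard pair of Lemma~\ref{lem:separable}(c) for $\rho(t)=|t|^p$. Draw $(H,u)$ uniformly from a ball around zero on which $\|H\|_{\op}\leq1/4$.

Put $n':=n-q+1$, and define $\lambda>0$ by $(\lambda\,\E\|g\|_p)^p=\nu^{2-p}/p$. The first $n'$ rows of $[A,b]$ are $\lambda X_\kappa$. The remaining rows of $A$ are $e_2^\top,\ldots,e_q^\top$, with label zero.

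For the $\ell_p$ norm we have $\beta/\E\|g\|_p=O(n'^{-\min(1/2,1/p)})$. Since $\nu=O(d/\epsilon)$ and $n\geq(d/\epsilon)^{C_p}$, Eq.~\eqref{eq:deviation} and Markov's inequality give, with probability at least $0.99$,
\begin{equation}\label{eq:section}
 \|\lambda[G,G']v\|_p^p=(1\pm\nu^{-2})\,\frac{\nu^{2-p}}p\,\|v\|_2^p\qquad\text{for all }v\in\R^{d+1}.
\end{equation}
Assume this event and that of Definition~\ref{def:hard}(ii). Substitute $y':=\kappa(Hx+y-u)$ and put $\Lambda:=\|Bx-\vartheta\|_2^2+\|y'\|_2^2$. On the ball of radius $\sqrt q$ around $(x,y')=(x^\circ,0)$, the $p$-th power of the loss equals
\[
 (1\pm\nu^{-2})\frac{\nu^2}p\Big(1+\frac\Lambda{\nu^2}\Big)^{p/2}+\sum_{j=2}^q|x_j|^p
 =\frac{\nu^2}p+\Big(\frac\Lambda2+\sum_{j=2}^q|x_j|^p\Big)+O(1).
\]
The left side follows from Eq.~\eqref{eq:section}. The equality is a Taylor expansion, using $\Lambda=O(d)$ on the ball and $\nu=\Omega(d)$.

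The function in parentheses on the right is $\frac14$-strongly convex with minimizer $(x^\circ,0)$. The loss therefore exceeds its value at $(x^\circ,0)$ everywhere on a sphere of sufficiently large constant radius around that point. By convexity its minimizer lies inside this sphere, so $|x_1^\star-x_1^\circ|=O(1)$.

The minimum of the function in parentheses is at most $\frac12\|\vartheta\|_2^2=O(d)$, so $\|Ax^\star-b\|_p^p\leq2\nu^2/p$. The first $d$ columns of $Y_\kappa$ have smallest singular value at least $1/4$, so Eq.~\eqref{eq:section} gives $\sigma_p(A)^p\geq4^{-p}\nu^{2-p}/(2p)$. Consequently,
\[
 \frac{\|Ax^\star-b\|_p}{\sigma_p(A)}\leq16\nu .
\]
A correct answer thus satisfies $|\widehat x_1-x_1^\circ|\leq16\eta\nu+O(1)<c_1\sqrt q$ and reveals $i$. All estimates are uniform in $\kappa\geq1$, so Lemma~\ref{lem:core}(b) gives $M>hm_*=\Omega(\epsilon^{-2}d^3/\log d)$.

For row sketches, take $q=d$, replace $X_\kappa$ by $X$, and omit $y$. The same estimates and Lemma~\ref{lem:core}(a) give $m>m_*=\Omega(\epsilon^{-2}d^2/\log d)$.
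\end{proof}

\begin{thebibliography}{MMM{+}23}

\bibitem[BZ23]{bz23}
P.~C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. \emph{Annals of Statistics}, 2023.

\bibitem[CL11]{cl11}
T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.

\bibitem[FFL{+}25]{ffl25}
S.~Feng, Y.~Feng, G.~Z. Li, Z.~Song, D.~P. Woodruff and L.~Zhang. On differential privacy for adaptively solving search problems via sketching. arXiv:2506.05503, 2025.

\bibitem[Fla62]{fla62}
H.~Flanders. On spaces of linear transformations with bounded rank. \emph{Journal of the London Mathematical Society}, 1962.

\bibitem[LNS99]{lns99}
O.~Lepski, A.~Nemirovski and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 1999.

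\bibitem[MMM{+}23]{mmm23}
T.~Mai, A.~Munteanu, C.~Musco, A.~Rao, C.~Schwiegelshohn and D.~P. Woodruff. Optimal sketching bounds for sparse linear regression. In \emph{AISTATS}, 2023.

\bibitem[NLST17]{nlst17}
L.~M. Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In \emph{ICML}, 2017.

\bibitem[PSW17]{psw17}
E.~Price, Z.~Song and D.~P. Woodruff. Fast regression with an $\ell_\infty$ guarantee. In \emph{ICALP}, 2017. arXiv:1705.10723.

\bibitem[PW15]{pw15}
M.~Pilanci and M.~J. Wainwright. Randomized sketches of convex programs with sharp guarantees. \emph{IEEE Transactions on Information Theory}, 2015.

\bibitem[PW16]{pw16}
M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. \emph{Journal of Machine Learning Research}, 2016.

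\bibitem[Sar06]{sar06}
T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. In \emph{FOCS}, 2006.

\bibitem[SYYZ23]{syyz23}
Z.~Song, M.~Ye, J.~Yin and L.~Zhang. A nearly-optimal bound for fast regression with $\ell_\infty$ guarantee. In \emph{ICML}, 2023.

\bibitem[SZ26]{sz26}
Z.~Song and L.~Zhang. Hadamard flattening and Gaussian pooling sketch for least squares with coordinate-wise guarantee. arXiv preprint, August 2026.

\bibitem[Tib96]{tib96}
R.~Tibshirani. Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B}, 1996.

\bibitem[Ver18]{v18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wai09]{wai09}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 2009.

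\bibitem[Wyn75]{wyn75}
A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 1975.

\end{thebibliography}

\end{document}
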